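# Prescribed Error Curves for Two Self-Adaptive Strongly Convergent Extragradient Methods on Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khunpanuk, Panyanak and Pakkaranang proved that a Mann-type and a viscosity-type subgradient extragradient method with nonmonotone self-adaptive step sizes converge strongly for pseudomonotone variational inequalities. We prove a converse. It covers the first method, and the second with a contraction of the form $u\mapsto \xi u+b$, for every admissible choice of parameters. Consider a positive sequence whose consecutive ratios tend to one and which is of larger order than the anchoring weights. It is asymptotically equal to the error of some run if and only if it tends to zero and, asymptotically, never rises faster than the anchor term can move the iterate. Every such sequence arises, from a suitable starting point, for an unconstrained problem in the plane whose Lipschitz constant depends only on the parameters. The same construction gives arbitrarily many rebounds of the error and rules out a uniform rate of metastability. Some of these error curves are impossible both in dimension one and for monotone operators.

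## 1. Introduction

This paper asks how much can be added to the conclusion of the strong convergence theorems in [1]. Let $\mathcal A$ be a nonempty closed convex subset of a real Hilbert space $\mathcal Z$, and let $\mathcal L:\mathcal Z\to\mathcal Z$. The problem is to

$$\text{find } q\in\mathcal A \text{ such that } \langle \mathcal L(q),u-q\rangle\ge 0\quad\text{for all } u\in\mathcal A. \tag{VIP}$$

We work under four conditions.

*Condition 1.* The set $\Omega$ of solutions is nonempty.

*Condition 2.* $\mathcal L$ is pseudomonotone: for $u,u'\in\mathcal Z$, if $\langle \mathcal L(u),u'-u\rangle\ge0$, then $\langle \mathcal L(u'),u'-u\rangle\ge0$.

*Condition 3.* $\mathcal L$ is Lipschitz continuous on $\mathcal Z$.

*Condition 4.* $\mathcal L$ is weakly sequentially continuous.

In [1], Conditions 2 and 3 are stated on $\mathcal A$, but the proofs also use them at infeasible points. We impose them on all of $\mathcal Z$, and our examples satisfy them in this stronger form.

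Censor, Gibali and Reich [2] replaced the second projection of Korpelevich's extragradient method [3] by a projection onto a half-space:

$$\begin{cases}p_n=P_{\mathcal A}(u_n-\delta_n\mathcal L(u_n)),\\ \mathcal Z_n=\{z:\langle u_n-\delta_n\mathcal L(u_n)-p_n,z-p_n\rangle\le0\},\\ q_n=P_{\mathcal Z_n}(u_n-\delta_n\mathcal L(p_n)).\end{cases}\tag{1}$$

Strong convergence can be enforced by a vanishing pull toward an anchor, following Halpern [4] and Moudafi [5]; see [6]. The two algorithms of [1] complete (1) by, respectively,

$$u_{n+1}=(1-\phi_n-\psi_n)u_n+\phi_nq_n,\qquad u_{n+1}=\psi_ng(u_n)+(1-\psi_n)q_n, \tag{2}$$

where $g$ is a contraction. Both use a step size rule of the type studied by Liu and Yang [7]:

$$\delta_{n+1}=\min\left\{\delta_n+\varphi_n,\ \frac{\mu(\|u_n-p_n\|^2+\|q_n-p_n\|^2)}{2\langle \mathcal L(u_n)-\mathcal L(p_n),q_n-p_n\rangle}\right\}. \tag{3}$$

The quotient is omitted when its denominator is not positive.

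The proofs in [1] give two facts about the error: it tends to zero, and eventually it can increase in one step only by an amount of order $\psi_n$. The second fact is used there only to show that the iterates are bounded. The experiments in [1] do contain a large rebound. In Table 5 of that paper, the eighth iterate is within $0.14$ of the apparent limit and the tenth is more than $60$ away. This happens early, while the increments $\varphi_n$ are large, and the late iterates behave regularly. We therefore ask:

*"Once the step sizes have settled, does the error obey any law beyond these two facts?"*

For gradually changing errors of larger order than $\psi_n$, and for contractions $g(u)=\xi u+b$, the answer is no, up to asymptotic equality (Theorem 7). Problems in the plane suffice. A uniform version (Theorem 8) shows that the iterates can approach the solution and return to almost their initial distance arbitrarily many times (Corollary 9). Dimension one and monotone operators do not suffice (Theorem 10).

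The quantitative results we know for anchored or adaptive extragradient methods mostly concern residuals of monotone or comonotone problems [8–11]. For nonexpansive mappings, Halpern's iteration need not have a computable rate of convergence [12]. With the usual weights, however, it has a rate of metastability independent of the mapping, as Kohlenbach showed [13]; see [14] for viscosity versions. Corollary 9 shows that this weaker form of uniformity fails for the pseudomonotone methods of [1].

The model for our main theorem is the result of Greenbaum, Pták and Strakoš that GMRES can produce any nonincreasing residual curve [15]. Unlike a theorem on arbitrarily slow convergence, such as [16], it prescribes the curve from both sides. Our proof uses the classical horseshoe mechanism [17], which we arrange so that the test in (3) never detects it. Chaotic behaviour of gradient steps has been observed elsewhere, for instance for time-varying problems in [18]. We know of no earlier characterization of the error curves of an anchored extragradient method.

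Section 2 fixes notation and records the basic inequalities. Section 3 contains the construction and the theorems, and Section 4 gives two examples.

## 2. Preliminaries

In the second algorithm we take $g(u)=\xi u+(1-\xi)\bar u$ with $0\le\xi<1$. This includes Halpern's choice and all the contractions tested in [1]. Both updates in (2) then read

$$u_{n+1}=(1-\alpha_n-\phi_n)u_n+\phi_nq_n+\alpha_n\bar u. \tag{4}$$

For the first, $\bar u=0$ and $\alpha_n=\psi_n$. For the second, $\alpha_n=(1-\xi)\psi_n$ and $\phi_n=1-\psi_n$.

Throughout, we fix one of the algorithms and *admissible* parameters. These are the parameters allowed in [1], with $\mu\in(0,1)$ and $a:=\inf_n\phi_n>0$, as the proofs there require. Thus

$$\delta_1>0,\quad \varphi_n\ge0,\quad \bar\delta:=\delta_1+\sum_n\varphi_n<\infty,\quad 0<\alpha_n\le 1-\phi_n,\quad \alpha_n\to0,\quad\sum_n\alpha_n=\infty .$$

A *run* is an infinite sequence generated by (1), (3) and (4) from some $u_1\in\mathcal A$ that never meets the stopping test $u_n=p_n$. We write $t_+=\max\{t,0\}$ and $\bar\alpha_n=\sup_{j\ge n}\alpha_j$.

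**Lemma 1** (see [1, Lemma 5, Theorems 8 and 9 and their proofs]). *Under Conditions 1–4, along every run, $\delta_n\le\bar\delta$, the sequence $\{\delta_n\}$ has a positive limit, and $u_n$ converges strongly to $q^*=P_\Omega(\bar u)$.*

Put

$$R=\|\bar u-q^*\|,\quad E_n=\|u_n-q^*\|,\quad D_n=\|u_n-p_n\|,\quad v_n=(u_n-q_n)/\delta_n .$$

The number $R>0$ is fixed from now on. The next lemma rearranges estimates from [1].

**Lemma 2.** *Under Conditions 1–4, $v_n-\mathcal L(p_n)$ belongs to the normal cone of $\mathcal A$ at $p_n$, and $\langle v_n,p_n-q^*\rangle\ge0$. Moreover, there are $\sigma\in(0,1)$ and $\kappa>0$ such that, for all large $n$,*

$$\|q_n-p_n\|\le\sigma D_n, \tag{5}$$

$$E_{n+1}\le(1-\alpha_n)E_n+\alpha_nR, \tag{6}$$

$$E_{n+1}^2\le(1-\alpha_n)E_n^2-\kappa\big(D_n^2+\langle v_n,p_n-q^*\rangle\big)+2\alpha_n\langle\bar u-q^*,u_{n+1}-q^*\rangle. \tag{7}$$

*Proof.* Projection onto $\mathcal Z_n$ subtracts a nonnegative multiple of $u_n-\delta_n\mathcal L(u_n)-p_n$, which is normal to $\mathcal A$ at $p_n$. This gives the first assertion. The second follows from Condition 2.

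Since $p_n=P_{\mathcal Z_n}(u_n-\delta_n\mathcal L(u_n))$, firm nonexpansiveness and (3) give

$$\|q_n-p_n\|^2\le\delta_n\langle \mathcal L(u_n)-\mathcal L(p_n),q_n-p_n\rangle\le\frac{\mu\delta_n}{2\delta_{n+1}}\big(D_n^2+\|q_n-p_n\|^2\big).$$

As $\delta_n/\delta_{n+1}\to1$, this proves (5). Next,

$$\|q_n-q^*\|^2=E_n^2-D_n^2+\|q_n-p_n\|^2-2\delta_n\langle v_n,p_n-q^*\rangle .$$

In particular, $\|q_n-q^*\|\le E_n$ for large $n$, and (4) gives (6).

For (7), write $u_{n+1}-q^*=z+z'$ with $z'=\alpha_n(\bar u-q^*)$. Convexity gives $\|z\|^2\le(1-\alpha_n-\phi_n)E_n^2+\phi_n\|q_n-q^*\|^2$. Now use $\|z+z'\|^2\le\|z\|^2+2\langle z',z+z'\rangle$. □

## 3. Main Results

We build an operator that nearly vanishes along the segment from $q^*$ to $\bar u$, so that an iterate near this segment drifts toward the anchor. The segment is repelling on one side. An iterate that moves far enough to that side is thrown back, slightly closer to $q^*$. By choosing the starting point, we can choose the times at which this happens.

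The following constants depend only on the parameters:

$$t_0=\Big(\frac{\mu\delta_1}{2\bar\delta}\Big)^{1/2},\quad \lambda=\min\Big\{1,\frac{t_0}{2\bar\delta}\Big\},\quad \theta=\frac{a\lambda\delta_1}{10},\quad K=\frac1\theta,\quad k=\frac{t_0\theta}{4},\quad L_0=\frac4k+4K^2 .$$

Also put

$$\ell_n=\lambda\Big(\delta_1+\sum_{j<n}\varphi_j\Big),\qquad \beta_n=\phi_n\ell_n(1+\ell_n),\qquad \Lambda_n=1-\alpha_n+\beta_n .$$

Then $\{\ell_n\}$ is nondecreasing, and

$$\theta\le\tfrac1{20},\qquad 10\theta\le\ell_n\le \tfrac{t_0}2\le\tfrac12,\qquad 10\theta\le\beta_n\le\tfrac34,\qquad 0<\Lambda_n<2. \tag{8}$$

A *width* is a nondecreasing $(\theta/10)$-Lipschitz function $w:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. In particular, $w(t)\le t/200$ for $t\ge0$. A *floor* is a $1$-Lipschitz function $\nu$ with $0\le\nu\le w$. It is *positive* if $\nu>0$ on $(0,\infty)$.

Choose $q^*\in\mathbb R^2$ at distance $R$ from $\bar u$, and an orthonormal basis $\mathbf i,\mathbf j$ with $\bar u=q^*+R\mathbf i$. We use the coordinates

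$$u=q^*+x\,\mathbf i+ky\,\mathbf j,\qquad X=x+y .$$

Let $\chi_0(t)=\min\{K,K^2(t-1)_+\}$, which rises linearly from $0$ to $K$ on $[1,1+\theta]$. For $X>0$, put $\chi(u)=\chi_0(y/w(X))$. For $X\le0$, put $\chi(u)=K$ if $y>0$ and $\chi(u)=0$ otherwise. Define

$$M(u)=\max_{0\le c\le K}\big(x+k^2(c-1)y\big),\qquad \mathcal C=\{u:M(u)\le0\},$$

and

$$\mathcal L=fG,\qquad f(u)=\min\big\{M(u)_+,\ \lambda\max\{|y|,\nu(X)\}\big\},\qquad G(u)=\mathbf i+k(\chi(u)-1)\,\mathbf j. \tag{9}$$

**Lemma 3.** *The operator (9) is $L_0$-Lipschitz. If $\nu$ is positive, it satisfies Conditions 1–4 with $\mathcal A=\mathcal Z=\mathbb R^2$, and $\Omega=\mathcal C$ and $P_\Omega(\bar u)=q^*$.*

*Proof.* The set $\mathcal C$ is a closed convex cone with vertex $q^*$, and it contains the ray $\{y=0,\ x\le0\}$. Outside $\mathcal C$, the function $\chi$ is locally Lipschitz. It is locally constant there except on the band

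$$\mathcal B=\{X>0,\ w(X)\le y\le(1+\theta)w(X)\}.$$

On $\mathcal B$ we have $f\le2w(X)$ and, almost everywhere, $\|\nabla\chi\|\le2K^2/(kw(X))$. Also, $f$ is $(2/k)$-Lipschitz and $\|G\|\le2$. Hence $\mathcal L$ is locally $L_0$-Lipschitz outside $\mathcal C$. It is continuous everywhere and vanishes on $\mathcal C$, so it is $L_0$-Lipschitz. Condition 4 follows, since the dimension is finite.

Let $\nu$ be positive. Then $f>0$ outside $\mathcal C$, so $\Omega=\mathcal C$. Since $M\ge x$, we have $\mathcal C\subset\{x\le0\}$, and therefore $P_\Omega(\bar u)=q^*$.

We next show that

$$\langle G(u),u-z\rangle>0\qquad(u\notin\mathcal C,\ z\in\mathcal C). \tag{10}$$

First, $\langle G(u),z-q^*\rangle\le M(z)\le0$. Second, $\langle G(u),u-q^*\rangle=x+k^2(\chi-1)y$. This equals $M(u)>0$ if $y\le0$ or $\chi=K$. In the remaining case $0<y\le2w(X)$, and it is at least $X-2y>0$. This proves (10).

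Suppose that $\langle\mathcal L(u),u'-u\rangle\ge0$. The conclusion of Condition 2 is trivial if $u'\in\mathcal C$, and it follows from (10) if only $u$ lies in $\mathcal C$. If neither point lies in $\mathcal C$, then (10) shows that the segment $[u,u']$ misses $\mathcal C$. Write $u'-u=\Delta x\,\mathbf i+k\Delta y\,\mathbf j$ and consider the Lipschitz function

$$H(t)=\langle G(u+t(u'-u)),u'-u\rangle=\Delta x+k^2(\chi-1)\Delta y,\qquad 0\le t\le1 .$$

We argue in the spirit of the differential criteria of [19]. Almost everywhere,

$$\frac{d\chi}{dt}=c\,\big(\Delta y-b(\Delta x+\Delta y)\big),$$

where $c=K^2/w(X)$ and $b=yw'(X)/w(X)$ in the interior of $\mathcal B$, and $c=b=0$ elsewhere. If $X$ is constant on the segment, we take $b=0$. The function $c$ is bounded on the segment, and $0\le b\le1/2$. Substituting $\Delta x=H+k^2(1-\chi)\Delta y$ gives

$$H'=k^2c\Big[\big(1-b(1+k^2(1-\chi))\big)(\Delta y)^2-b\,\Delta y\,H\Big]\ge-k^2cb\,\Delta y\,H .$$

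Since $H(0)\ge0$, an integrating factor gives $H(1)\ge0$. This is Condition 2. □

On $\mathcal D=\{(X,y):X>0,\ 0\le y\le w(X)\}$, define continuous maps $F_n(X,y)=(X',y')$ by

$$X'=(1-\alpha_n)X+\alpha_nR-\beta_ny\chi_n,\qquad y'=\Lambda_ny-\beta_ny\chi_n,\qquad \chi_n=\chi_0\Big(\frac{(1+\ell_n)y}{w(X)}\Big). \tag{11}$$

An *orbit* is a sequence $(X_n,y_n)_{n\ge1}$ in $\mathcal D$ with $(X_{n+1},y_{n+1})=F_n(X_n,y_n)$. We identify its terms with points $u_n\in\mathbb R^2$.

**Lemma 4.** *Consider an orbit with $X_n\not\to R$, and a floor with $\nu(X_n)\le y_n$ for all $n$. Then the orbit is a run for (9) on $\mathcal A=\mathbb R^2$, and $\delta_{n+1}=\delta_n+\varphi_n$ for all $n$. If $X_n\to0$, such a floor can be chosen positive.*

*Proof.* If some $y_n$ vanished, all later ones would vanish, and (11) would give $X_n\to R$. Thus every $y_n$ is positive.

Assume inductively that $\lambda\delta_n=\ell_n$. At points with $X>0$ and $\nu(X)\le y\le2w(X)$, we have $M\ge x\ge y$, so $f=\lambda y$. Hence

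$$\mathcal L(u_n)=\lambda y_n(\mathbf i-k\mathbf j)\ne0 .$$

It follows that $p_n$ has coordinates $(X_n,(1+\ell_n)y_n)$, and that

$$\mathcal L(p_n)=(1+\ell_n)\big(\mathcal L(u_n)+\lambda y_nk\chi_n\,\mathbf j\big).$$

Here $\mathcal Z_n=\mathbb R^2$, so $q_n=u_n-\delta_n\mathcal L(p_n)$. Substitution into (4) gives (11).

Furthermore,

$$\|\mathcal L(u_n)-\mathcal L(p_n)\|\le(\ell_n+2kK)\|\mathcal L(u_n)\|\le t_0\|\mathcal L(u_n)\|. \tag{12}$$

Since $q_n-p_n=\delta_n(\mathcal L(u_n)-\mathcal L(p_n))$, the quotient in (3) is at least $\mu\delta_n/(2t_0^2)\ge\bar\delta$. Thus $\delta_{n+1}=\delta_n+\varphi_n$, which completes the induction.

If $X_n\to0$, take $\nu(t)=\min\{w(t),\ \inf_n(y_n+|t-X_n|)\}$. □

A *strand* at time $n$, of *height* $h\in(0,R]$, is a set

$$\Gamma=\{(\gamma(y),y):0\le y\le Y_n(h)\},\qquad Y_n(h)=\frac{(1+2\theta)w(h)}{1+\ell_n},$$

where $\gamma$ is $(1+\theta)$-Lipschitz and $\gamma(0)=h$. By (8), $Y_n(h)\le w(h)$. Consequently every point $u$ of the strand satisfies

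$$|X-h|\le2w(h),\qquad |w(X)-w(h)|\le\tfrac\theta5w(h),\qquad \big|\,\|u-q^*\|-h\,\big|\le3w(h). \tag{13}$$

Since $1+2\theta\le(1+10\theta)(1-\theta/5)$, every strand lies in $\mathcal D$.

**Lemma 5.** *Let $\Gamma$ be a strand at time $n$ of height $h$, and suppose that $R\alpha_n\le\theta w(h)$. Then $F_n(\Gamma)$ contains two strands at time $n+1$, with heights*

$$h^+=(1-\alpha_n)h+\alpha_nR\qquad\text{and}\qquad h^-\in[\,h-4w(h),\ h-3\theta w(h)\,].$$

*Proof.* The hypothesis gives $\alpha_n\le\theta$, and therefore $\Lambda_n\ge1+9\theta$. It also gives

$$h\le h^+\le h+\theta w(h),\qquad w(h^+)\le(1+\theta)w(h).$$

Let $T(y)=(1+\ell_n)y/w(\gamma(y))$. Because $y\le w(\gamma(y))$ and $w\circ\gamma$ is $(\theta/5)$-Lipschitz, we have $T'(y)\ge T(y)/(2y)$ almost everywhere. By (13),

$$T(Y_n(h))\ge\frac{1+2\theta}{1+\theta/5}\ge1+\theta .$$

So there are unique $y^-<y^+$ with $T(y^-)=1$ and $T(y^+)=1+\theta$. Again by (13),

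$$y^-\ge\frac{(1-\theta/5)w(h)}{1+\ell_n}\ge\frac{w(h)}2 .$$

Since $(1+9\theta)(1-\theta/5)\ge(1+2\theta)(1+\theta)$ and $\ell_{n+1}\ge\ell_n$, we obtain

$$\Lambda_ny^-\ge Y_{n+1}(h^+). \tag{14}$$

*The first branch.* For $0\le y\le y^-$ we have $\chi_n=0$. Thus $y'=\Lambda_ny$ and $X'=(1-\alpha_n)\gamma(y)+\alpha_nR$. By (14), the image contains a strand of height $h^+$.

*The second branch.* For $y^-\le y\le y^+$ we have $y'=\Lambda_ny-\beta_nK^2y(T(y)-1)$. Almost everywhere,

$$\frac{dy'}{dy}\le2-\frac{\beta_nK^2}2\le2-5K\le-4K .$$

Hence $y'$ decreases from $\Lambda_ny^-$ to $(\Lambda_n-\beta_nK)y^+<0$, and it vanishes at one point $y^0$. The function

$$X'-y'=(1-\alpha_n)\gamma(y)+\alpha_nR-\Lambda_ny$$

is $4$-Lipschitz in $y$. Therefore $X'$ is a $(1+\theta)$-Lipschitz function of $y'\in[0,\Lambda_ny^-]$. Its value at $y'=0$ is

$$h^-=h^++(1-\alpha_n)(\gamma(y^0)-h)-\Lambda_ny^0\in[\,h^+-4y^0,\ h^+-8\theta y^0\,].$$

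As $w(h)/2\le y^0\le w(h)$, this lies in the stated interval. Finally, $0<h^-<h^+$, so (14) shows that the image contains a full strand of height $h^-$. □

We call these two choices an *up move* and a *down move*.

**Lemma 6.** *There is an index $n_*$, depending only on the parameters, with the following property. Let $n_0\ge n_*$, and let $\Gamma_n$ be a strand at time $n$ for each $n\ge n_0$. Suppose that $\Gamma_{n_0}$ is given by $\gamma\equiv R$ and that $\Gamma_{n+1}\subset F_n(\Gamma_n)$. Then some orbit with $X_1=R$ satisfies $(X_n,y_n)\in\Gamma_n$ for all $n\ge n_0$.*

*Proof.* For each $N$, the points of $\Gamma_{n_0}$ whose successive images lie in $\Gamma_{n_0+1},\dots,\Gamma_N$ form a nonempty compact set. These sets decrease with $N$, so they have a common point $(R,y_{n_0})$.

All $\Lambda_i$ are positive, and eventually $\Lambda_i\ge1+9\theta$. We can therefore choose $n_*$ so that $\prod_{i=j}^{n_0-1}\Lambda_i\ge1+2\theta$ whenever $n_0\ge n_*$ and $1\le j<n_0$. For such $j$, put

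$$X_j=R,\qquad y_j=y_{n_0}\Big/\prod_{i=j}^{n_0-1}\Lambda_i .$$

Then $(1+\ell_j)y_j\le w(R)$, so these points lie in $\mathcal D$ and satisfy (11) with $\chi_j=0$. □

**Theorem 7.** *Fix admissible parameters for (4) and $R>0$. Let $\{\rho_n\}$ be a positive sequence with*

$$\rho_{n+1}/\rho_n\to1\qquad\text{and}\qquad\alpha_n/\rho_n\to0. \tag{15}$$

*The following statements are equivalent.*

*(i) Some problem satisfying Conditions 1–4, with $\|\bar u-q^*\|=R$, has a run with $E_n/\rho_n\to1$.*

*(ii) $\rho_n\to0$ and*

$$S_m:=\sup_{n\ge m}\frac{\rho_n}{\rho_m+R\sum_{j=m}^{n-1}\alpha_j}\longrightarrow1\qquad(m\to\infty). \tag{16}$$

*(iii) Statement (i) holds with $\mathcal A=\mathcal Z=\mathbb R^2$, an $L_0$-Lipschitz operator, and $\delta_{n+1}=\delta_n+\varphi_n$ for every $n$.*

*Proof.* Clearly (iii) implies (i). Under (i), Lemma 1 gives $\rho_n\to0$. By (6), $E_n\le E_m+R\sum_{j=m}^{n-1}\alpha_j$ for large $m$ and all $n\ge m$. Since $S_m\ge1$, this proves (16).

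Assume (ii). We construct an orbit in three steps.

*Step 1: the width.* Put $d_n=R\alpha_n+|\rho_{n+1}-\rho_n|$, so that $d_n=o(\rho_n)$. Choose $n_1$ such that $4d_n/(\theta\rho_n)\le\theta/10$ for $n\ge n_1$, and define

$$w(t)=\sup_{n\ge n_1}\frac{d_n}\theta\min\Big\{1,\Big(\frac{4t}{\rho_n}-1\Big)_+\Big\}.$$

Because $\rho_n\to0$, this is a width. Only indices with $\rho_n<4t$ contribute to $w(t)$. Hence

$$w(t)=o(t)\quad(t\downarrow0),\qquad \theta w(\rho_n/2)\ge d_n\quad(n\ge n_1). \tag{17}$$

*Step 2: the strands.* Let

$$\eta_m=\max\Big\{\frac{5w(\rho_m)}{\rho_m},\ \sup_{j\ge m}\frac{\rho_j}R\Big\},\qquad c_m=\frac{1-\eta_m}{S_m}.$$

Then $c_m\to1$. Choose $n_0\ge\max\{n_*,n_1\}$ with $c_m\ge1/2$ for $m\ge n_0$. In particular, $\rho_{n_0}<R$.

Start at time $n_0$ with the strand $\gamma\equiv R$. Given a strand of height $h_n$, make a down move if $h_n>\rho_n$ and an up move otherwise. By (17), Lemma 5 applies as long as $h_n\ge\rho_n/2$.

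To verify this bound inductively, suppose that $h_n\le\rho_n$, and let $m<n$ be the time of the last down move. The function $t-4w(t)$ is increasing, so $h_{m+1}\ge\rho_m-4w(\rho_m)$. For $m<j<n$, the up move adds $\alpha_j(R-h_j)\ge(1-\eta_m)R\alpha_j$. Since also $R\alpha_m\le w(\rho_m)$,

$$h_n\ge\rho_m-5w(\rho_m)+(1-\eta_m)R\sum_{j=m}^{n-1}\alpha_j\ge c_m\rho_n. \tag{18}$$

Thus the construction continues forever.

*Step 3: the asymptotics.* By Lemma 5 and (17), a down move at time $n$ lowers $h_n-\rho_n$ by at least $2d_n$. An up move raises it by at most $d_n$. Since $\sum d_n=\infty$, there are infinitely many up moves. There are also infinitely many down moves, since otherwise $h_n\to R$ while $h_n\le\rho_n$. Hence (18) gives $\liminf h_n/\rho_n\ge1$.

If $n$ is large and $h_n>\rho_n$, let $m<n$ be the time of the last up move. Then

$$0<h_n-\rho_n\le d_m-2\sum_{m<j<n}d_j .$$

It follows that $\rho_n\ge\rho_m-2d_m$, and so $h_n/\rho_n\le1+d_m/(\rho_m-2d_m)$. Since $m\to\infty$ with $n$, we conclude that $h_n/\rho_n\to1$.

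Lemma 6 gives an orbit through these strands. By (13) and (17), it satisfies $X_n\to0$ and $E_n/\rho_n\to1$. Lemmas 3 and 4 now give (iii). □

The next theorem gives a fixed relative accuracy from an index that does not depend on the target curve.

**Theorem 8.** *Fix admissible parameters for (4). Let $0<\varepsilon\le\theta/10$ and $n_0\ge n_*$. Suppose that $\rho_{n_0}=R$, that $\rho_n\to0$, and that for $n\ge n_0$,*

$$(1-\theta\varepsilon)\rho_n\le\rho_{n+1}\le(1-\alpha_n)\rho_n+\alpha_nR,\qquad 2R\alpha_n\le\theta\varepsilon\rho_n. \tag{19}$$

*Then some $L_0$-Lipschitz operator satisfying Conditions 1–4 on $\mathcal A=\mathbb R^2$, with $\|\bar u-q^*\|=R$, has a run such that $\|u_1-\bar u\|\le2\varepsilon R$ and*

$$|E_n-\rho_n|\le9\varepsilon\rho_n\qquad(n\ge n_0).$$

*Proof.* Take $w(t)=\varepsilon t_+$ and choose the moves as in Step 2 above. We show by induction that

$$(1-5\varepsilon)\rho_n\le h_n\le(1+\varepsilon)\rho_n. \tag{20}$$

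This holds at $n_0$. Together with (19), it implies the hypothesis of Lemma 5. Note also that $\rho_{n+1}\le(1+\theta\varepsilon)\rho_n$.

After a down move,

$$h_{n+1}\le(1-3\theta\varepsilon)h_n\le(1+\varepsilon)\rho_{n+1},\qquad h_{n+1}\ge(1-4\varepsilon)\rho_n\ge(1-5\varepsilon)\rho_{n+1}.$$

After an up move,

$$h_{n+1}\le(1+\theta\varepsilon)\rho_n\le(1+\varepsilon)\rho_{n+1},\qquad h_{n+1}=(1-\alpha_n)h_n+\alpha_nR\ge(1-5\varepsilon)\rho_{n+1}.$$

This proves (20). By (13), the orbit supplied by Lemma 6 satisfies $|E_n-h_n|\le3\varepsilon h_n$, which gives the error bound. It has $X_1=R$, $0\le y_1\le\varepsilon R$ and $X_n\to0$. Lemmas 3 and 4 complete the proof. □

A *rate of metastability* for $\{u_n\}$ is a map $\Phi$ with the following property. For every $\zeta>0$ and $\tau:\mathbb N\to\mathbb N$, there is $n\le\Phi(\zeta,\tau)$ such that $\|u_i-u_j\|\le\zeta$ for all $i,j\in[n,n+\tau(n)]$.

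**Corollary 9.** *Fix admissible parameters for (4), $R>0$ and $0<\eta<1/2$. There are indices $n_1<n_2<\cdots$ with the following property. For every $J$, some $L_0$-Lipschitz operator satisfying Conditions 1–4 on $\mathcal A=\mathbb R^2$, with $\|\bar u-q^*\|=R$, has a run with $E_1\le2R$ and*

$$E_{n_j}<\eta R\quad(j\le J\text{ odd}),\qquad E_{n_j}>(1-\eta)R\quad(j\le J\text{ even}).$$

*In particular, these runs have no common rate of metastability.*

*Proof.* Let $\varepsilon=\min\{\theta/10,\eta/20\}$, and choose $n_0\ge n_*$ with $\bar\alpha_{n_0}\le\theta\varepsilon\eta/8$. Starting from $\rho_{n_0}=R$, alternate two phases. In the first, put $\rho_{n+1}=(1-\theta\varepsilon)\rho_n$ until $\rho_n\le\eta R/2$. In the second, put $\rho_{n+1}=(1-\alpha_n)\rho_n+\alpha_nR$ until $\rho_n\ge(1-\eta/2)R$. Every phase ends; let $n_j$ be the end of the $j$th. Since $\eta R/4\le\rho_n\le R$, condition (19) holds.

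Given $J$, replace the sequence after time $n_J$ by

$$\rho_{n+1}=\max\{(1-\theta\varepsilon)\rho_n,\ 2R\bar\alpha_{n+1}/(\theta\varepsilon)\}.$$

This tail is nonincreasing, tends to zero and satisfies (19). Theorem 8 gives the required run.

Finally, put $\tau(n)=n_{j+1}$, where $j\ge1$ is least with $n_j\ge n$. For every $n\le n_{J-1}$, the interval $[n,n+\tau(n)]$ contains the indices of two iterates more than $(1-2\eta)R$ apart. A common rate would therefore satisfy $\Phi((1-2\eta)R,\tau)>n_{J-1}$ for every $J$, which is impossible. □

We finish by showing that the problems in Theorem 7(iii) cannot in general be taken one-dimensional or monotone.

**Theorem 10.** *For all admissible parameters and $R>0$, some positive sequence $\{\rho_n\}$ satisfies (15) and Theorem 7(ii), but is not asymptotically equal to the error of any run as in Theorem 7(i) for which $\mathcal L$ is monotone or $\dim\mathcal Z=1$.*

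*Proof.* Start with $\rho_1=R$, and let $r$ run in decreasing order through the numbers $2^{-j}<\min\{1,R/8\}$. Each $r$ defines one stage, which begins at a value at least $4r$ and proceeds as follows.

1. Hold the value constant until $\bar\alpha_n\le r^4$.
2. Decrease it, with consecutive ratios in $[1-r,1]$, until it equals $r^3$ at an index $m_1$.
3. Choose $m_3>m_2>m_1$ with $1\le\sum_{i=m_1}^{m_2-1}\alpha_i\le2$ and $m_2^2\bar\alpha_{m_3}\le r^3$. Keep $\rho_n=r^3$ until $m_3$.
4. Put $\rho_{n+1}=(1-\alpha_n)\rho_n+\alpha_nR$ until the value first exceeds $4r$, at an index $m_4$.

This sequence tends to zero and satisfies (15). It also satisfies $\rho_{n+1}\le\rho_n+\alpha_nR$, and hence (16).

Suppose that a run has $E_n/\rho_n\to1$. We consider a late stage, and write $C$ for constants independent of the stage.

*Case 1: $\mathcal L$ is monotone.* All sums below are over $m_1\le i<m_2$. Summing (7) gives $\sum\langle v_i,p_i-q^*\rangle\le Cr^3$, and each term is nonnegative. By (4),

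$$\sum\phi_i\delta_iv_i=u_{m_1}-u_{m_2}+\sum\alpha_i(\bar u-u_i)=\Big(\sum\alpha_i\Big)(\bar u-q^*)+O(r^3).$$

Let $n\ge m_3$. The sum of $\mathcal L$ and the normal cone operator is monotone, so (5) gives

$$\langle v_i,p_n-p_i\rangle\le\langle v_n,p_n-p_i\rangle\le CD_n .$$

Multiplying by $\phi_i\delta_i$ and summing, we find that

$$\langle\bar u-q^*,p_n-q^*\rangle\le C(r^3+m_2D_n).$$

Since $\|u_{n+1}-p_n\|\le C(D_n+\alpha_n)$, inequality (7) yields

$$\begin{aligned}E_{n+1}^2&\le(1-\alpha_n)E_n^2-\kappa D_n^2+C\alpha_n(r^3+m_2D_n+\alpha_n)\\&\le(1-\alpha_n)E_n^2+C\alpha_n(r^3+m_2^2\alpha_n)\\&\le(1-\alpha_n)E_n^2+C\alpha_nr^3 .\end{aligned}$$

Thus $E_n^2\le Cr^3$ for all $n\ge m_3$. For small $r$, this contradicts $E_{m_4}>3r$.

*Case 2: $\mathcal Z=\mathbb R$.* Choose the coordinate so that $q^*=0$ and $\bar u=R$. By (7) and (15), $D_n=o(E_n)$, and hence $|u_{n+1}-u_n|=o(E_n)$. So $u_n$ and $p_n$ eventually have one fixed sign.

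Recall that $v_np_n\ge0$. A negative sign would give $u_{n+1}\ge u_n+\alpha_nR$ for all large $n$, which is impossible. Thus $p_n$ is positive and tends to zero, so it eventually lies in the interior of $\mathcal A$. Then $D_n=\delta_n|\mathcal L(u_n)|$, and (5) gives

$$(1-\sigma)|\mathcal L(u_n)|\le v_n\le2|\mathcal L(u_n)|. \tag{21}$$

If $u_{n+1}>u_n$, then (4) shows that $v_n\le C\alpha_n$ and $u_{n+1}-u_n\le\alpha_nR$. By (21) and Lipschitz continuity, $|\mathcal L|\le C\alpha_n$ on $[u_n,u_{n+1}]$. Such intervals with $m_3\le n<m_4$ cover $[r,3r]$. Therefore $|\mathcal L|\le C\bar\alpha_{m_3}$ on $[r,3r]$.

Earlier in the stage, the iterates descended from above $3r$ to below $r$, with consecutive ratios close to one. They therefore passed from a point of $(2r,3r]$ to below $r$ in at most $m_1$ steps, each starting in $[r,3r]$. By (21), each of these steps lowers $u_n$ by at most $C\bar\alpha_{m_3}$. Hence $r\le Cm_1\bar\alpha_{m_3}\le Cr^3$, which is false for small $r$. □

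*Remark 11.*

(i) For large $n$, (4) and $\|q_n-q^*\|\le E_n$ give $R\alpha_n\le E_n+E_{n+1}$. So the second restriction in (15) only keeps the target above a scale that the error cannot stay below.

(ii) The solution can be made unique. On $\mathcal A=\{x\ge0\}$ our runs are unchanged, since all $u_n$ and $p_n$ have $x>0$. The operator is nonzero in the interior of this half-plane. Its tangential component is nonzero at every boundary point other than $q^*$. Thus $\Omega=\{q^*\}$.

(iii) The choice $\varphi_n=0$ is allowed, and $t_0$ may be replaced by any smaller positive number. By (12), the constructions then also apply to any rule that keeps a fixed step whenever $\delta_n\|\mathcal L(u_n)-\mathcal L(p_n)\|\le\mu\|u_n-p_n\|$.

(iv) With $\nu=0$, the operator (9) is a pointwise nonnegative multiple of a pseudomonotone operator. It is therefore quasimonotone, and by (10) it satisfies $\langle\mathcal L(u),u-q^*\rangle\ge0$ for all $u$. The proof of Theorem 8 uses $\rho_n\to0$ only to obtain a positive floor. Applied to the untruncated sequence in the proof of Corollary 9, it gives a divergent run for this operator.

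## 4. Illustrations

The experiments in [1] correspond to weights $\alpha_n=c/(n+2)$ with $0<c<1$. We use these weights in both examples.

*Example 12.* Let $\rho_n=n^{-b}(2+\sin n^d)$ with $0<b,d<1$. Then (15) holds. We claim that this sequence is asymptotically the error of some run exactly when

$$d<b,\qquad\text{or}\qquad d=b\le cR .$$

In these cases, the derivative of $t^{-b}(2+\sin t^d)$ is at most $cR/t$ for large $t$. This gives (16), and Theorem 7 applies.

In the other cases, fix a small $s>0$ and choose indices with $m^d=2\pi j+o(1)$ and $n^d=2\pi j+s+o(1)$ as $j\to\infty$. The quotient in (16) tends to $(2+\sin s)/2$ if $d>b$, and to $(2+\sin s)/(2+cRs/b)$ if $d=b>cR$. Both limits exceed one, so (16) fails.

*Example 13.* For these weights, rebounds also occur with small Lipschitz constants and from open sets of starting points. Write $u=q^*+x\mathbf i+s\mathbf j$. For constants $0<\omega\le\varepsilon$, put

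$$\mathcal L(u)=(B(s)+\omega)\max\{-R,\min\{x,R\}\}\,\mathbf i,\qquad B(s)=\varepsilon\min\{|s|,1\}(\sin\log|s|)_+,$$

with $B(0)=0$. This is a positive multiple of a monotone operator, so it is pseudomonotone. It is $2\varepsilon(1+R)$-Lipschitz. If this constant is at most $\mu/\bar\delta$, rule (3) always returns $\delta_n+\varphi_n$.

For $0<x_1<R$ and $s_1\ne0$, we have $0<x_n\le R$ and

$$s_{n+1}=(1-\alpha_n)s_n,\qquad x_{n+1}=\big(1-\alpha_n-\phi_nz_n(1-z_n)\big)x_n+\alpha_nR,$$

where $z_n=\delta_n(B(s_n)+\omega)$. In particular, $|s_n|\asymp n^{-c}$.

First put $\omega=0$ in this recursion. Across each late maximal block of indices with $\sin\log|s_n|\le0$, the quantity $R-x_n$ is multiplied by $e^{-\pi}+o(1)$. Each late maximal block with $\sin\log|s_n|\ge1/2$ has length of order $n$, and on it $z_n\asymp n^{-c}\gg\alpha_n$. Hence $x_n=o(1)$ at its end.

Finitely many iterates depend continuously on $\omega$ and $u_1$. So for small $\omega>0$, and all nearby starting points, the error rises from below $0.1R$ to above $0.9R$ any prescribed number of times.

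## 5. Conclusion

Within the range (15), and up to asymptotic equality, convergence to zero and the boundedness estimate (6) are the only restrictions on the error of scheme (4) for pseudomonotone problems. Even with the parameters, the Lipschitz bound $L_0$ and a bound on the initial distance fixed, problems in the plane admit no uniform rate of metastability.

The general construction uses specially chosen starting points, nonsmooth operators, and step sizes larger than $1/L_0$ that the adaptive test accepts. We have not determined the possible error curves for continuously differentiable operators, for constant steps below the reciprocal of the Lipschitz constant, or for general contractions $g$.
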